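# How Many Scalar Regressions Does a Functional Response Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction in the linear regression of one Gaussian curve on another, from $n$ independent pairs, when the bivariate parameter lies in a thin plate Sobolev ball. We ask whether the minimax risk can be reached by adding up elementary fits, namely regressions with a scalar response and separable linear smoothers. If the covariance operators are fixed, that of the predictor is injective and the error has a smooth component, one fit suffices asymptotically, and we find the exact minimax constant. Uniformly in the covariances the answer is very different. Let the curves lie in a spline space of dimension $d\le n/10$. The number of fits needed to stay within a constant factor of the minimax risk, for all knots and covariances, is then of exact order $d^2$. For equidistant knots it is $d^2$ up to a power of $\log d$. The lower bound allows nonlinear scalar regressions, and holds already for covariances whose condition numbers are a power of $\log d$. Finally, any algorithm that always comes within a polynomial factor of the minimax risk can be used to solve general multiterm matrix equations.

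*Key words:* Functional linear regression, functional response, correlated errors, minimax prediction, B-splines, Sylvester equation.

## 1 Introduction

Regression of a number on a curve has a well developed theory, and it is natural to hope that it carries over when the response is a curve too. The model in question is

$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,\tag{1}$$

see Ramsay and Silverman [1]. Prchal and Sarda [2] estimate $\beta$ by tensor product B-splines with a thin plate penalty, study consistency, and ask about optimality. They also observe that dropping the mixed derivatives from the penalty turns the normal equations into a Sylvester equation. In a suitable basis of the $d$-dimensional spline space, this equation splits into $d$ regressions with a scalar response.

Such a splitting has a classical justification. In unpenalized multivariate regression with a common design, fitting the responses one at a time is efficient whatever the error covariance (Zellner [3]). The later theory of model (1) points the same way. Crambes and Mas [4], Lian [5], Sun et al. [6] and Dette and Tang [7] obtain optimal rates under spectral conditions, using estimators that ignore the error covariance. Mas and Roche [8] treat the autoregressive case, and Meister [9] gives sharp constants for a scalar response. In practice, however, correlation within the error curves matters. Reiss et al. [10] use penalized generalized least squares, and Scheipl [11] documents large effects of the correlation on fitted surfaces.

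Our aim is to determine how far the reduction to a scalar response is valid. For a fixed model it loses nothing asymptotically, not even in the constant (Theorem 1). No decay rate or alignment of the covariance operators is assumed.

The main result, Theorem 3, shows that the reduction fails once the covariances are arbitrary. There are models in which every sum of at most $cd^2$ scalar regressions, linear or not and along any directions, is worse than a weighted version of the estimator of [2] by an unbounded factor. The order $d^2$ cannot be improved. The effect is tied to the thin plate penalty: for a tensor product Sobolev ball, or for white errors, $d$ fits always suffice (Theorem 2). Theorem 4 gives a computational counterpart that applies to all estimators.

That unrestricted linear estimators are nearly minimax over ellipsoids is known, see Pathak et al. [12]. The question here is how complicated such estimators must be. The closest work is numerical. Grasedyck [13] approximates inverses of Sylvester-type operators by short sums of Kronecker products, and Voet [14] builds such approximations for equations with more terms. We know of no earlier statistical lower bound of the present kind. Our proof uses a fact familiar in quantum information: the exchange of two tensor factors has full Kronecker rank, with equal coefficients (Nielsen et al. [15]).

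Sections 2 and 3 introduce the model and the estimators. The results are stated in Sections 4 and 5 and proved in the Appendix.

## 2 Functional linear regression model

Throughout, the pairs $(X_i,\varepsilon_i)$ are i.i.d., and $X_i$ and $\varepsilon_i$ are independent centered Gaussian elements of $L^2[0,1]$ with covariance operators $\Gamma$ and $\Sigma$. We write $\|\cdot\|$ for $L^2$ and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and a prime for transposition. Fix an integer $m\ge1$ and put

$$J(\beta)=\|\beta\|^2+\sum_{j=0}^m\binom mj\|\partial_s^j\partial_t^{m-j}\beta\|^2,\qquad \tilde J(\beta)=\|\beta\|^2+\|\partial_s^m\beta\|^2+\|\partial_t^m\beta\|^2 .$$

Apart from the term $\|\beta\|^2$, these are the two penalties of [2]. The inequality for mixed derivatives (Smith [16]) gives

$$\tilde J\le J\le C\tilde J.\tag{2}$$

The error of prediction at a new curve is $\|\Delta\|_\Gamma^2=\int\langle\Gamma\Delta(\cdot,t),\Delta(\cdot,t)\rangle\,dt$, where $\Delta$ is the error of estimation. For a class $\mathcal B$ of parameters, the maximal risk of an estimator and the minimax risk are

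$$\mathcal R(\tilde\beta)=\sup_{\beta\in\mathcal B}\mathsf E\|\tilde\beta-\beta\|_\Gamma^2,\qquad \mathcal R^*=\inf_{\tilde\beta}\mathcal R(\tilde\beta).$$

### 2.1 Fixed model

The usual asymptotic setting is the following.

**(C.1)** The operators $\Gamma$ and $\Sigma$ do not depend on $n$, $\Gamma$ is injective, and $\mathcal B=\{\beta\in H^m([0,1]^2):J(\beta)\le1\}$.

Equip $H^m[0,1]$ with the norm $\|f\|_m^2=\|f\|^2+\|f^{(m)}\|^2$. Let $K$ be the positive operator on $L^2[0,1]$ with $\|f\|_m=\|K^{-1/2}f\|$. Its eigenvalues are $O(j^{-2m})$. Denote by $\lambda_1\ge\lambda_2\ge\dots>0$ the eigenvalues of $K^{1/2}\Gamma K^{1/2}$, and define

$$\sigma_*^2=\sup\{\operatorname{tr}\Sigma_0:\ 0\preceq\Sigma_0\preceq\Sigma,\ \Sigma_0\text{ has finite rank and range in }H^m[0,1]\}.\tag{3}$$

This definition is modelled on Ando's [17] absolutely continuous part of a positive operator. If the eigenfunctions of $\Sigma$ lie in $H^m[0,1]$, then $\sigma_*^2=\mathsf E\|\varepsilon_1\|^2$.

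### 2.2 Spline setting

Fix a degree $q>m$. Let $\mathcal S$ be a space of splines of degree $q$ on $[0,1]$ with simple knots, and let $d\ge q+1\ge3$ be its dimension.

**(C.2)** The curves take values in $\mathcal S$, the operators $\Gamma$ and $\Sigma$ are invertible on $\mathcal S$, $n\ge10d$, and $\mathcal B=\{\beta\in\mathcal S\otimes\mathcal S:J(\beta)\le1\}$.

Using an orthonormal basis of $\mathcal S$, we identify curves with row vectors and parameters with $d\times d$ matrices. Model (1) becomes $\mathbf Y=\mathbf X\beta+\boldsymbol\varepsilon$, with $n\times d$ data matrices, and $\|\Delta\|_\Gamma=\|\Gamma^{1/2}\Delta\|$. The ratio of the extreme eigenvalues of $\Sigma$ is denoted by $\operatorname{cond}\Sigma$, and similarly for $\Gamma$.

## 3 Estimators

### 3.1 Sums of elementary fits

Assume (C.2), and let $\bar\beta=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf Y$. An *elementary fit* is an estimator of one of two kinds.

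- A *scalar regression* is $f(\langle Y_1,v\rangle,\dots,\langle Y_n,v\rangle)\otimes w$. Here $v,w\in\mathcal S$, and $f:\mathbb R^n\to\mathcal S$ is any measurable map that is bounded on bounded sets.
- A *separable smoother* is $S_1\mathbf YS_2$, with matrices of sizes $d\times n$ and $d\times d$.

The ingredients $f,v,w,S_1,S_2$ may depend on $\Gamma$, $\Sigma$, the predictors and the residuals $\mathbf Y-\mathbf X\bar\beta$. Thus one may whiten the responses with the true or the estimated error covariance. Each scalar regression may also be tuned on its own scores by any method.

Let $\mathcal R_k$ be the infimum of $\mathcal R(\tilde\beta)$ over all sums $\tilde\beta$ of at most $k$ elementary fits. The directions used by different fits need not be orthogonal or linearly independent.

For a given tuning parameter, ridge regression and regression on the principal components of the predictor are single separable smoothers. The Sylvester estimator of [2, Section 4.1] is a sum of $d$ scalar regressions, and its one-step approximation is a sum of two separable smoothers.

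### 3.2 Weighted B-splines estimator

Let $\hat\Sigma=(n-d)^{-1}(\mathbf Y-\mathbf X\bar\beta)'(\mathbf Y-\mathbf X\bar\beta)$, and define

$$\hat\beta=\arg\min_{b\in\mathcal S\otimes\mathcal S}\ \|(\mathbf Y-\mathbf Xb)\hat\Sigma^{-1/2}\|^2+d^2\tilde J(b).\tag{4}$$

This estimator uses neither $\Gamma$ nor $\Sigma$. If $Q$ is the matrix of the form $\|f^{(m)}\|^2$ on $\mathcal S$, then $\hat\beta$ solves

$$\mathbf X'\mathbf X\,\hat\beta\,\hat\Sigma^{-1}+d^2(I+Q)\hat\beta+d^2\hat\beta Q=\mathbf X'\mathbf Y\hat\Sigma^{-1}.\tag{5}$$

Without the weight $\hat\Sigma^{-1}$, the first two terms merge and (5) is a Sylvester equation.

## 4 Some minimax results

We begin with a fixed model.

**Theorem 1.** *Assume (C.1) and $\sigma_*>0$. Define $\mu=\mu_n>0$ and $\rho_n$ by*

$$\frac{\sigma_*^2}{n}\sum_j\frac1{\lambda_j}\Big(\frac{\sqrt{\lambda_j}}{\mu}-1\Big)_+=1,\qquad \rho_n=\frac{\sigma_*^2}{n}\sum_j\Big(1-\frac{\mu}{\sqrt{\lambda_j}}\Big)_+.\tag{6}$$

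*Then $\mathcal R^*/\rho_n\to1$. The bound is attained by a single separable smoother $\sum_{i=1}^ng_i\otimes AY_i$. Here the functions $g_i$ depend on the predictors, $\Gamma$ and $\sigma_*$, and the finite rank operator $A$ depends on $\Sigma$ and $n$.*

The quantity $\rho_n$ is Pinsker's bound for a scalar response with error variance $\sigma_*^2$. The error covariance therefore enters through one number only. For example, if $\lambda_j\sim(\pi j)^{-2b}$, then

$$\rho_n\sim(2b+1)^{1/(2b+1)}\Big(\frac{b\,\sigma_*^2}{\pi(b+1)n}\Big)^{2b/(2b+1)}.$$

We turn to bounds that hold for all covariances at a given sample size. In the next two theorems, the constants $c,C>0$ depend only on $m$ and $q$.

**Theorem 2.** *Under (C.2) the following hold.*

*(i) $\mathcal R_{d^2}\le12\,\mathcal R^*$.*

*(ii) $\mathcal R_d\le C\,(\operatorname{cond}\Sigma)\,\mathcal R^*$.*

*(iii) If $\mathcal B$ is replaced by the unit ball of $\mathcal S\otimes\mathcal S$ for the Hilbert tensor product norm of $H^m\otimes H^m$, then $\mathcal R_d\le12\,\mathcal R^*$.*

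Our main result says that (i) is sharp in order, and that some power of the condition number is unavoidable in (ii).

**Theorem 3.** *Let $d\ge C$, $n\ge10d$ and $\kappa\ge C$. There is a model satisfying (C.2), with $\operatorname{cond}\Gamma\le\kappa$ and $\operatorname{cond}\Sigma\le\kappa$, in which*

$$\mathcal R_k\ \ge\ c\,\frac{\kappa^{1/48}}{\log^4d}\ \mathcal R(\hat\beta)\qquad\text{for all }k\le cd^2.\tag{7}$$

*If also $\kappa\le d^2$, there is such a model with equidistant knots, in which the inequality holds for all $k\le cd^2/\sqrt\kappa$.*

Taking $\kappa=\log^{240}d$ makes the factor in (7) tend to infinity. Together with Theorem 2(i), this gives the following.

**Corollary.** *Fix $C_0\ge12$. Let $k(d)$ be the least $k$ such that $\mathcal R_k\le C_0\mathcal R^*$ in every model of dimension $d$ satisfying (C.2). For all large $d$,*

$$cd^2\le k(d)\le d^2.$$

*If only equidistant knots are allowed, then $cd^2/\log^{120}d\le k(d)\le d^2$ for all large $d$.*

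The loss can also be polynomial in the sample size. Take equidistant knots, $n=10d$ and $\kappa=d^{2\delta}$ with $0<\delta<1$. Then every sum of at most $cd^{2-\delta}$ fits loses a factor $n^{\delta/24-o(1)}$ in the model of Theorem 3.

The idea of the proof is as follows. Expand $\beta$ in wavelets of a few well separated scales. After a separable rescaling, the thin plate ball is close to a ball of block diagonal matrices. Suitable covariances let the data reveal essentially only a sum $\sum_iL_iU_iR_i$ of the diagonal blocks $U_i$. Such sums encode arbitrary linear matrix equations. We choose one whose solution involves transposing the right-hand side, which few elementary fits cannot do.

## 5 Computational aspects

The same encoding applies to estimators of any form. Consider an equation between $\nu\times\nu$ matrices,

$$\mathcal LZ:=\sum_{e=1}^{\ell}A_eZB_e=D,\qquad \|A_e\|_{\rm op},\|B_e\|_{\rm op}\le1,\quad\|\mathcal L^{-1}\|_{\rm op}\le\chi,\tag{8}$$

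where $\ell$ is fixed and $\chi\ge1$ is known. For $\ell=2$ the standard methods cost $O(\nu^3)$. As far as we know, no general method of comparable cost is available for $\ell\ge3$; see Simoncini [18] and Voet [14]. We count arithmetic operations, comparisons, square roots and standard normal draws at unit cost.

**Theorem 4.** *(i) Under (C.2), the solution of the three-term equation (5) satisfies $\mathcal R(\hat\beta)\le Cd^2\mathcal R^*$.*

*(ii) Fix $a\ge0$ and a nondecreasing function $T$. Suppose that an algorithm, given the knots, $\Gamma$, $\Sigma$ and the data, stops after at most $T(d)$ operations. Suppose that its output $\tilde\beta$ satisfies $\mathcal R(\tilde\beta)\le d^a\mathcal R^*$ in every model satisfying (C.2) with $n=10d$. Then every equation (8) can be solved with relative error $\epsilon\in(0,1)$ and probability at least $2/3$ in*

$$O\big((T(C\nu)+\nu^3)\,j\log^2j\big)\quad\text{operations},\qquad j=\lceil\log_2(4\ell\chi/\epsilon)\rceil.$$

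*The constants depend only on $m,q,\ell,a$. The algorithm is called only on covariances whose condition numbers are polynomial in $\nu\chi$.*

Thus an estimator that is always nearly minimax, at the cubic cost of the Sylvester estimator, would give a nearly cubic solver for all multiterm equations.

## 6 Final remarks

Theorems 1 and 3 together show that asymptotics in a fixed model cannot detect the difference between a functional and a scalar response. The covariances in Theorem 3 are constructed for the purpose and depend on $n$ and $d$. We do not claim that they are typical, and the exponent $1/48$ has not been optimized.

Theorem 3 allows directions and common tuning parameters computed from the predictors and residuals. It does not allow them to depend on the full responses. Some such restriction is necessary, since every $d\times d$ estimate is a sum of $d$ matrices of rank one. Theorem 4 has no such restriction, but it is a reduction and not an unconditional bound on running time. The autoregressive setting of [2] is not treated here.

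## A Proofs

### Proof of Theorem 1

In this proof, constants may depend on $\Gamma$ and $\Sigma$. Apply $K^{1/2}$ to orthonormal eigenvectors of $K^{1/2}\Gamma K^{1/2}$. This gives an orthonormal basis $(\varphi_j)$ of $H^m[0,1]$ for which the scores $\xi_j=\lambda_j^{-1/2}\langle X,\varphi_j\rangle$ are independent standard normal. Writing $\beta=\sum_j\lambda_j^{-1/2}\varphi_j\otimes\theta_j$, we have

$$Y=\sum_j\xi_j\theta_j+\varepsilon,\qquad\|\beta\|_\Gamma^2=\sum_j\|\theta_j\|^2,\qquad\sum_j\lambda_j^{-1}\|\theta_j\|^2\le J(\beta).$$

Put $\omega_j=(1-\mu/\sqrt{\lambda_j})_+$. From (6) we get $\mu\to0$, $\mu\ge c/n$, $\sum_j\omega_j\to\infty$ and

$$\rho_n=\mu^2+\frac{\sigma_*^2}n\sum_j\omega_j^2 .$$

Since $\Gamma$ has finite trace, the singular values of $\Gamma^{1/2}K^{1/2}$ are $O(j^{-m-1/2})$. Hence $\lambda_j=O(j^{-3})$, and the number $N$ of positive weights $\omega_j$ is $O(n^{2/3})$.

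*Upper bound.* Let $f$ be centered Gaussian with covariance $n^2K$, independent of $\varepsilon$. Given $f+\varepsilon$, the variables $f$ and $\varepsilon$ have the same conditional covariance. It is therefore dominated by both $n^2K$ and $\Sigma$. Its range lies in that of $K^{1/2}$, so its spectral truncations are admissible in (3), and its trace is at most $\sigma_*^2$.

Condition instead on finitely many coordinates of $f+\varepsilon$. By martingale convergence, we obtain a bounded operator $A$ of finite rank with

$$\mathsf E\|A(f+\varepsilon)-f\|^2=\operatorname{tr}(A\Sigma A^*)+n^2\|(I-A)K^{1/2}\|^2\le\sigma_*^2+1/n .$$

In particular, for $\beta\in\mathcal B$,

$$\sum_j\|(I-A)\theta_j\|^2\le\mathsf E\|X\|^2\int\|(I-A)\beta(s,\cdot)\|^2ds\le Cn^{-2}.$$

Regress $AY_i$ on the first $N$ scores by least squares, and call the coefficients $\bar\theta_j$. The error of this regression is $A\varepsilon+\sum_{j>N}\xi_jA\theta_j$. It is centered and independent of the regressors, and its second moment is at most $\sigma_*^2+o(1)$, uniformly over $\mathcal B$. Hence $\mathsf E\bar\theta_j=A\theta_j$ and

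$$\mathsf E\|\bar\theta_j-A\theta_j\|^2\le\frac{\sigma_*^2+o(1)}{n-N-1}.$$

The estimator $\sum_{j\le N}\omega_j\lambda_j^{-1/2}\varphi_j\otimes\bar\theta_j$ has the stated form. Since $(1-\omega_j)^2\le\mu^2/\lambda_j$, its risk is at most

$$(\mu+C/n)^2+(1+o(1))\frac{\sigma_*^2}n\sum_j\omega_j^2=(1+o(1))\rho_n .$$

*Lower bound.* We use Pinsker's theorem ([19]; see Johnstone [20, Chapter 5]) in the following form. Observe $y_i=\theta_i+\epsilon\varsigma_iz_i$, where the $z_i$ are independent standard normal and the $\varsigma_i$ are bounded above and away from zero. Let $\theta$ range over $\{\sum a_i^2\theta_i^2\le1\}$, with $0<a_i\to\infty$. As $\epsilon\to0$, the minimax quadratic risk is asymptotic to the supremum over this ellipsoid of

$$\sum_i\frac{\epsilon^2\varsigma_i^2\theta_i^2}{\epsilon^2\varsigma_i^2+\theta_i^2}.$$

Fix $\delta>0$ and a nonzero operator $\Sigma_0=\sum_as_a\,e_a\otimes e_a$ admissible in (3), with $s_a>0$ and orthonormal $e_a$. Replacing $\Sigma$ by $\Sigma_0$ cannot increase the minimax risk, since independent noise can be added. Consider the parameters

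$$\beta=\sum_{j>j_0}\sum_a\lambda_j^{-1/2}\theta_{ja}\,\varphi_j\otimes e_a .$$

The terms of $J$ that contain a derivative in $t$ contain at most $m-1$ derivatives in $s$. The embedding of $H^m$ in $H^{m-1}$ is compact. So, for a large fixed $j_0$, all these parameters satisfy $J(\beta)\le(1+\delta)\sum\theta_{ja}^2/\lambda_j$. We take $\theta$ in the ellipsoid where this bound is at most one.

Restrict further to $j\le n^{2/3}$. With probability tending to one, the Gram matrix of these scores is at most $(1+\delta)nI$. On this event the data can be simulated from independent observations

$$y_{ja}\sim\mathcal N\big(\theta_{ja},\ s_a/((1+\delta)n)\big).$$

In this sequence model, the restriction $j\le n^{2/3}$ changes the minimax risk by $O(n^{-2})$. By (6), the point with

$$\theta_{ja}^2=\frac{s_a}{(1+\delta)n}\,\frac{\omega_j}{1-\omega_j}$$

lies in the ellipsoid. Pinsker's theorem gives

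$$\mathcal R^*\ge(1-o(1))\frac{\operatorname{tr}\Sigma_0}{(1+\delta)n}\sum_{j>j_0}\omega_j=(1-o(1))\frac{\operatorname{tr}\Sigma_0}{(1+\delta)\sigma_*^2}\,\rho_n .$$

Finally let $\delta\to0$ and $\operatorname{tr}\Sigma_0\to\sigma_*^2$. $\square$

### Two lemmas

From now on (C.2) is assumed. The Fisher information of the sample is the quadratic form $n\mathcal I$, where

$$\mathcal I(\Delta)=\|\Gamma^{1/2}\Delta\Sigma^{-1/2}\|^2 .$$

Let $V$ be the inverse of this information, and let $\mathbf e$ be a centered random matrix with covariance $V$. For a linear map $A$ on $d\times d$ matrices put

$$\mathcal R^{\rm lin}(A)=\sup_{\beta\in\mathcal B}\|A\beta-\beta\|_\Gamma^2+\mathsf E\|A\mathbf e\|_\Gamma^2 .$$

The first lemma is of a known type, see [12]. We include a short proof.

**Lemma 1.** *Let $\mathcal B=\{J\le1\}$, where $J$ may be any positive definite quadratic form. Then*

$$\mathcal R(A\bar\beta)\le\tfrac{15}{13}\mathcal R^{\rm lin}(A),\qquad \sup_{\Delta\ne0}\frac{\|\Delta\|_\Gamma^2}{J(\Delta)+n\mathcal I(\Delta)}\le\min_A\mathcal R^{\rm lin}(A)\le\pi^2\mathcal R^*.$$

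*Proof.* The estimator $\bar\beta$ is unbiased, with covariance $nV/(n-d-1)\preceq\frac{15}{13}V$. This proves the first claim.

Choose coordinates in which $J$ is the squared Euclidean norm, and let $H$ be the matrix of the loss. Write the bias term as a maximum over second moment matrices $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$. The minimax theorem gives

$$\min_A\mathcal R^{\rm lin}(A)=\max_\Omega\ \operatorname{tr}H\big(\Omega-\Omega(\Omega+V)^{-1}\Omega\big).$$

Matrices $\Omega$ of rank one give the lower bound on this minimum.

For invertible $\Omega$ the trace equals $\operatorname{tr}H(\Omega^{-1}+V^{-1})^{-1}$. In an eigenbasis of $\Omega$, with eigenvalues $o_i$, give the coordinates independent priors with densities proportional to $\cos^2(\pi x/(2\sqrt{o_i}))$ on $|x|\le\sqrt{o_i}$. This prior is supported in $\mathcal B$ and has information $\pi^2\Omega^{-1}$. By the van Trees inequality [21], the Bayes error matrix of any estimator dominates

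$$(\pi^2\Omega^{-1}+V^{-1})^{-1}\succeq\pi^{-2}(\Omega^{-1}+V^{-1})^{-1}.$$

Singular $\Omega$ follow by continuity. $\square$

**Lemma 2.** *For $\beta\in\mathcal B$ and $\Delta=\hat\beta-\beta$, we have $\mathsf E[\tilde J(\Delta)+nd^{-2}\mathcal I(\Delta)]\le C$.*

*Proof.* Let $\eta\ge1$ be the least number such that

$$\eta^{-1}\Gamma\preceq\mathbf X'\mathbf X/n\preceq\eta\Gamma,\qquad\eta^{-1}\Sigma\preceq\hat\Sigma\preceq\eta\Sigma .$$

Both matrices are normalized Wishart matrices with $N\ge9d$ degrees of freedom. For a standard Gaussian $N\times d$ matrix $G$ with pseudoinverse $G^+$, and $x\ge1$, we have [22, Section 10]

$$\mathsf P\big(\|G\|_{\rm op}>\sqrt N+\sqrt d+x\big)\le e^{-x^2/2},\qquad \mathsf P\Big(\|G^+\|_{\rm op}>\frac{e\sqrt N\,x}{N-d+1}\Big)\le x^{-(N-d)}.$$

Hence $\mathsf E\eta^3\le C$.

Put $\mathcal Q(b)=\|\mathbf Xb\hat\Sigma^{-1/2}\|^2$. Up to a constant, the criterion in (4) is $\mathcal Q(b-\bar\beta)+d^2\tilde J(b)$. Comparing its values at $\hat\beta$ and $\beta$ and using the triangle inequality, we get

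$$\mathcal Q(\Delta)+d^2\tilde J(\Delta)\le4\big(\mathcal Q(\bar\beta-\beta)+d^2\big).$$

The matrix $\hat\Sigma$ is independent of $(\mathbf X,\bar\beta)$, so

$$\mathsf E[\mathcal Q(\bar\beta-\beta)\mid\mathbf X,\hat\Sigma]=d\operatorname{tr}(\Sigma\hat\Sigma^{-1})\le\eta d^2 .$$

Since $n\mathcal I\le\eta^2\mathcal Q$, the expectation in the lemma is at most $8\mathsf E\eta^3$. $\square$

### Proof of Theorem 2

(i) By Lemma 1, some $A\bar\beta$ has maximal risk at most $\frac{15}{13}\pi^2\mathcal R^*\le12\mathcal R^*$. Each column of $\bar\beta$ is the least squares fit to one score of the responses. The contribution of one column of $\bar\beta$ to one column of $A\bar\beta$ is thus a scalar regression. There are $d^2$ such contributions.

(ii) Define $\tilde{\mathcal R}^{\rm lin}$ like $\mathcal R^{\rm lin}$, but with the ball $\{\tilde J\le1\}$ and the error covariance $\|\Sigma\|_{\rm op}I$. By (2),

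$$\mathcal R^{\rm lin}\le\tilde{\mathcal R}^{\rm lin}\le C(\operatorname{cond}\Sigma)\mathcal R^{\rm lin}.$$

Work in an orthonormal eigenbasis of $Q$. The new ball, the new noise covariance and the loss are invariant under sign changes of the columns. By convexity, averaging over these changes gives a minimizer of $\tilde{\mathcal R}^{\rm lin}$ that commutes with them. It acts on each column separately, so it defines a sum of $d$ scalar regressions. Lemma 1 concludes the proof.

(iii) In the variable $s$, choose a basis of $\mathcal S$ that is orthogonal both for $\|\cdot\|_m$ and for $\Gamma$. The tensor product norm, the information and the loss are then invariant under sign changes of the rows. As before, some minimizer of $\mathcal R^{\rm lin}$ acts on each row separately. Each row gives one separable smoother. $\square$

### A regression model attached to a matrix equation

Let $\mathcal L$ be as in (8) and put $p=2\ell+2$. In this construction, constants depend only on $m,q,\ell$. Its parameters are an integer $\vartheta\ge2$ and a number $0<\gamma\le\nu$. We write $u=\vartheta^{m/2}$.

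*Step 1: separating the unknowns.* Let $E_1,\dots,E_{\ell+1}$ be the block columns, each of width $\nu$, of the identity matrix of order $(\ell+1)\nu$. For $1\le e\le\ell$ define

$$\begin{aligned}
L_1&=-(E_1+\dots+E_\ell),&R_1&=(I,0),\\
L_{1+e}&=E_e+E_{\ell+1}A_e,&R_{1+e}&=(I,B_e),\\
L_{1+\ell+e}&=E_e,&R_{1+\ell+e}&=(0,I),\\
L_p&=E_{\ell+1},&R_p&=(I,0).
\end{aligned}$$

For $\nu\times\nu$ matrices $U_1,\dots,U_p$, let $M=\sum_iL_iU_iR_i$. Its blocks include $M_{e1}=U_{1+e}-U_1$ and $M_{\ell+1,2}=\sum_eA_eU_{1+e}B_e$. Hence $\mathcal LU_1=M_{\ell+1,2}-\sum_eA_eM_{e1}B_e$, and

$$\|U_1\|\le C\chi\Big\|\sum_iL_iU_iR_i\Big\|.\tag{A.1}$$

Conversely, given $Z$, put

$$U_1(Z)=U_{1+e}(Z)=Z,\qquad U_{1+\ell+e}(Z)=-ZB_e,\qquad U_p(Z)=-\sum_eA_eZ.$$

All blocks of $M$ but one then cancel, and

$$\sum_iL_iU_i(Z)R_i=E_{\ell+1}(\mathcal LZ)(0,I),\qquad\sum_i\|U_i(Z)\|^2\le C\|Z\|^2.\tag{A.2}$$

*Step 2: the splines.* Let $\psi$ be the $m$-th difference of the cardinal B-spline of degree $q$, normalized in $L^2$. It has integer knots and support $[0,q_1]$, where $q_1=q+m+1$. It is orthogonal to all polynomials of degree less than $m$.

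Take $0<h\le1/(p\nu q_1)$, and put $h_i=h\vartheta^{1-i}$ and $w_i=h_i^m$. Thus $w_i=w_1u^{-2(i-1)}$. Consider $p\nu$ consecutive cells of length $q_1h$ starting at zero, divided into $p$ groups of $\nu$ cells. To a cell of group $i$ with left endpoint $x$, attach the function

$$\psi_{i,x}=h_i^{-1/2}\psi\big((\cdot-x)/h_i\big).\tag{A.3}$$

These functions have disjoint supports, up to endpoints, and are orthonormal. Let $\mathcal S$ be any spline space containing them. This requires at most $C\nu$ prescribed knots. Complete (A.3) to an orthonormal basis of $\mathcal S$, listing the groups first and in order. Let $P$ be the orthogonal projection on the span of (A.3).

Taylor's formula and the vanishing moments give

$$\sum_{i,x}w_i^{-2}\langle f,\psi_{i,x}\rangle^2\le C\|f^{(m)}\|^2 .$$

For $\Delta\in\mathcal S\otimes\mathcal S$, write the block belonging to the groups $i,j$ as $\sqrt{w_iw_j}\,U_{ij}$. Apply the last inequality in one variable and Bessel's inequality in the other, and then exchange the variables. This gives

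$$\sum_{i,j}u^{2|i-j|}\|U_{ij}\|^2\le C\tilde J(\Delta),\qquad\|\Delta P\|^2\le Cw_1^2\tilde J(\Delta).\tag{A.4}$$

Let $\beta_Z$ have the diagonal blocks $w_iU_i(Z)$, and zeros elsewhere. Every derivative of order $m$ of $\psi_{i,x}\otimes\psi_{i,y}$ has norm at most $C/w_i$, and the supports do not overlap. Therefore $J(\beta_Z)\le C\|Z\|^2$. Fix $c_0>0$ such that

$$\beta_Z\in\mathcal B\quad\text{whenever }\|Z\|\le c_0.\tag{A.5}$$

*Step 3: the covariances.* Let $L$ be the $(\ell+1)\nu\times d$ matrix with block columns $(w_1w_i)^{-1/2}L_i$, followed by zeros. Let $R$ be the $d\times2\nu$ matrix with block rows $u^{j-1}R_j$, followed by zeros. Then

$$\|L\|_{\rm op}\le Cu^{p-1}/w_1,\qquad\|R\|_{\rm op}\le Cu^{p-1}.$$

For $\Delta$ as above, the $j$-th block column of $L\Delta$ and the product $L\Delta R$ are

$$(L\Delta)_j=u^{1-j}\sum_iL_iU_{ij},\qquad L\Delta R=\sum_{i,j}L_iU_{ij}R_j.\tag{A.6}$$

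The matrix $R$ has full column rank. Put $F=(R'R)^{-1}R'$ and $\Pi=P-RF$. Then $\Pi$ is an orthogonal projection and $\Pi R=0$. Define

$$\Gamma=L'L+\tau^2I,\qquad\Sigma=\Lambda^2\Pi+\sigma^2I,$$

where

$$\Lambda=\frac{\sqrt n}\gamma,\qquad\sigma=\frac{\sqrt n}{d\,u^p},\qquad\tau=\frac\gamma{w_1d\,u^p}.$$

We realize the sample as $\mathbf X=G_1L+\tau G_2$ and $\boldsymbol\varepsilon=\mathcal E(\zeta)$. Here $\zeta=(\Xi_1,\Xi_2)$, $\mathcal E(\zeta)=\Lambda\Xi_1\Pi+\sigma\Xi_2$, and $G_1,G_2,\Xi_1,\Xi_2$ are independent standard Gaussian matrices with $n$ rows. Let $\mathbf H$ be the orthogonal projection on the column space of $\mathbf X$.

**Lemma 3.** *This model has the following properties.*

*(a) Both condition numbers are at most $C(d/\gamma)^2u^{4p}$.*

*(b) $\mathcal R(\hat\beta)\le C\chi^2u^{-2}$.*

*(c) For any $\tilde\beta$, let $\tilde Z$ be the upper left $\nu\times\nu$ block of $-L\tilde\beta$. Then $\|\tilde Z-Z\|\le\|\tilde\beta-\beta_Z\|_\Gamma$.*

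*(d) If $\beta=\beta_Z$ and $D=\mathcal LZ$, then*

$$\mathbf Y=\mathbf HG_1E_{\ell+1}\,D\,(0,I)F+\mathcal E(\zeta+\mathcal AZ).\tag{A.7}$$

*Here $\mathcal A$ is a linear map determined by $(G_1,G_2)$, and $\mathsf E\|\mathcal A\|_{\rm op}^2\le C\gamma^2$. Both components of $\mathcal AZ$ have their columns in the range of $\mathbf H$.*

*Proof.* Part (a) follows from the definitions and the bound on $\|L\|_{\rm op}$.

For (b), decompose

$$\|\Delta\|_\Gamma^2=\|\Gamma^{1/2}\Delta(I-P)\|^2+\tau^2\|\Delta P\|^2+\|L\Delta P\|^2.\tag{A.8}$$

We have $\|\Gamma^{1/2}\Delta(I-\Pi)\|^2\le\sigma^2\mathcal I(\Delta)$. Since $\Pi$ annihilates both $I-P$ and $R$,

$$\|\Gamma^{1/2}\Delta(I-P)\|^2+\|L\Delta R\|^2\le Cu^{2p-2}\sigma^2\mathcal I(\Delta)=Cu^{-2}nd^{-2}\mathcal I(\Delta).$$

The second term of (A.8) is at most $Cu^{-2}\tilde J(\Delta)$, by (A.4) and $\gamma\le d$. For the third term, (A.4) and (A.6) give

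$$\|L\Delta P\|\le C\|U_{11}\|+Cu^{-1}\tilde J(\Delta)^{1/2},\qquad \Big\|\sum_iL_iU_{ii}R_i\Big\|\le\|L\Delta R\|+Cu^{-1}\tilde J(\Delta)^{1/2}.$$

Applying (A.1) to the blocks $U_{ii}$, we conclude that

$$\|\Delta\|_\Gamma^2\le C\chi^2u^{-2}\big(\tilde J(\Delta)+nd^{-2}\mathcal I(\Delta)\big).$$

Lemma 2 now gives (b).

By (A.6), the first block column of $L\beta_Z$ is $L_1Z$, whose top block is $-Z$. Since $L'L\preceq\Gamma$, this proves (c).

For (d), observe that

$$\mathbf X\beta_Z=\mathbf H\mathbf X\beta_Z=\mathbf HG_1L\beta_Z+\tau\mathbf HG_2\beta_Z,\qquad L\beta_Z=(L\beta_ZR)F+L\beta_Z\Pi .$$

With (A.2) and (A.6), this gives (A.7) for

$$\mathcal AZ=\big(\Lambda^{-1}\mathbf HG_1L\beta_Z,\ \sigma^{-1}\tau\,\mathbf HG_2\beta_Z\big).$$

Now $\|L\beta_Z\|\le C\|Z\|$ and $\|\beta_Z\|\le Cw_1\|Z\|$. Hence

$$\|\mathcal A\|_{\rm op}\le C\gamma n^{-1/2}\big(\|G_1\|_{\rm op}+\|G_2\|_{\rm op}\big).$$

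Both Gaussian matrices have at most $d\le n$ columns, so $\mathsf E\|G_i\|_{\rm op}^2\le Cn$. $\square$

### Proof of Theorem 3

*Step 1: the equation.* Let $\nu=2^r$ with $r\ge1$. Index rows and columns by binary words of length $r$, and define

$$(WZ)(x_1\dots x_r,\ y_1\dots y_r)=Z(x_2\dots x_ry_1,\ y_2\dots y_rx_1).$$

The map $W$ is orthogonal, $W^{2r}$ is the identity, and $W^rZ=Z'$. For $0\le j\le r$,

$$(W^jZ)(x,y)=\sum_{a,b\in\{0,1\}^j}\mathbf 1\{x_1\dots x_j=a\}\,\mathbf 1\{y_1\dots y_j=b\}\,Z(x_{j+1}\dots x_rb,\ y_{j+1}\dots y_ra).$$

So $W^j$ is a sum of $4^j$ maps $Z\mapsto AZB$ with partial permutation matrices $A,B$. The same holds for its adjoint $W^{2r-j}$.

Take $\mathcal L=I-zW$ with $z=1-1/(2r)$. It has the form (8) with $\ell=5$ and $\chi=2r$, so that $p=12$. Its inverse is

$$\mathcal L^{-1}=(1-z^{2r})^{-1}\sum_{j=0}^{2r-1}z^jW^j.\tag{A.9}$$

The coefficient of the transposition $W^r$ is at least $z^r\ge1/2$. The other powers together consist of at most

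$$1+2\sum_{j=1}^{r-1}4^j\le\tfrac23\nu^2$$

maps $Z\mapsto AZB$. Let $\mathcal F$ be the set of their right factors $B$.

We use the model of Lemma 3 with $\gamma=\nu$, and prove that

$$\mathcal R_k\ge c/r^2\qquad\text{for }k\le\nu^2/6.\tag{A.10}$$

*Step 2: the prior.* Let $\tilde\beta$ be a sum of $k$ elementary fits, and let $\tilde Z$ be as in Lemma 3(c). Put $Z=\alpha Z_0$, where $\alpha=c_0/(2\nu)$ and $Z_0$ is a standard Gaussian matrix independent of everything else. Let $\zeta_0$ be the orthogonal projection of $\zeta$ on the range of $\mathcal A$.

We condition on $G_1$, $G_2$ and $\zeta-\zeta_0$. By Lemma 3(d), this fixes the predictors and the residuals $(I-\mathbf H)\mathbf Y$. It therefore fixes the ingredients of all the fits. The remaining vector $(Z_0,\zeta_0)$ is standard Gaussian, of a dimension $N$ between $\nu^2$ and $2\nu^2$.

Let $\mathsf E_0$ denote conditional expectation after multiplication by the indicator of the event

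$$\|Z_0\|^2+\|\zeta_0\|^2\le2N .$$

On this event $\|Z\|\le c_0$. By (A.5) and Lemma 3(c),

$$\mathsf E\,\mathsf E_0\|\tilde Z-Z\|^2\le\mathcal R(\tilde\beta).\tag{A.11}$$

The measure defining $\mathsf E_0$ is invariant under all orthogonal maps of $(Z_0,\zeta_0)$. Its second moments are the Gaussian ones multiplied by a factor $v_N$, equal to the probability that a chi-square variable with $N+2$ degrees of freedom is at most $2N$. Since $N\ge4$, Markov's inequality gives $1/4\le v_N\le1$.

*Step 3: one matrix for each fit.* Put $\zeta_1=\zeta_0+\mathcal AZ$. By (A.7), a vector of scores $(\langle Y_i,v\rangle)_i$ depends on $(Z_0,\zeta_0)$ only through $\zeta_1$ and $Da$, where $a=(0,I)Fv'$. Hence a scalar regression contributes to $\tilde Z$ a term

$$\phi(Da,\zeta_1)\,b',\tag{A.12}$$

with fixed column vectors $a,b\in\mathbb R^\nu$ and a locally bounded map $\phi$. We associate with this fit the matrix $ab'$.

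A separable smoother contributes a term

$$ADB+\text{an affine function of }\zeta_1,\tag{A.13}$$

with fixed $\nu\times\nu$ matrices $A,B$. We associate with it the matrix $B$.

These $k$ matrices, together with $\mathcal F$, span a space of dimension at most $5\nu^2/6$. Let $O_1,\dots,O_{N_0}$ be an orthonormal basis of its orthogonal complement in $\mathbb R^{\nu\times\nu}$, so that $N_0\ge\nu^2/6$. Define linear maps on $\mathbb R^{\nu\times\nu}$ by

$$\mathcal UZ=\sum_{i=1}^{N_0}O_iZO_i,\qquad\mathcal V=\mathcal U(\mathcal L^{-1})^* .$$

The Frobenius inner product of the maps $Z\mapsto AZB$ and $Z\mapsto A_1ZB_1$ is $\langle A,A_1\rangle\langle B,B_1\rangle$. Moreover, $Z'=\sum_iO_iZO_i$ when the sum runs over a full orthonormal basis. This is clear for the matrix units, and the sum does not depend on the basis. Hence

$$\|\mathcal U\|^2=\langle\mathcal U,W^r\rangle=N_0,$$

and $\mathcal U$ is orthogonal to the other powers in (A.9). It follows that

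$$\operatorname{tr}\mathcal V=\langle\mathcal U,\mathcal L^{-1}\rangle\ge N_0/2,\qquad\|\mathcal V\|^2\le4r^2N_0.\tag{A.14}$$

*Step 4: a random matrix orthogonal to every fit.* Put

$$\Phi=\mathcal V(Z_0-\alpha\mathcal A^*\zeta_0).$$

Under the conditional Gaussian law, $Z_0-\alpha\mathcal A^*\zeta_0$ is uncorrelated with $\zeta_1=\zeta_0+\alpha\mathcal AZ_0$. So $\Phi$ is uncorrelated with $\zeta_1$. The cross-covariance operator of $\Phi$ and $D=\alpha\mathcal LZ_0$ is $\alpha\mathcal V\mathcal L^*=\alpha\mathcal U$.

For a term (A.13), the affine part is thus orthogonal to $\Phi$ under $\mathsf E_0$, and

$$\mathsf E_0\langle\Phi,ADB\rangle=v_N\alpha\sum_i\langle O_i,A\rangle\langle O_i,B\rangle=0 .$$

For a term (A.12) and any $x,y\in\mathbb R^\nu$, the Gaussian covariance of $x'\Phi b$ and $y'Da$ is

$$\alpha\sum_i(x'O_iy)(a'O_ib)=0 .$$

As linear forms in $(Z_0,\zeta_0)$, the coordinates of $\Phi b$ are therefore orthogonal to those of $(Da,\zeta_1)$. Some orthogonal reflection fixes the latter and changes the sign of the former. Since $\phi$ is bounded on the domain of integration, invariance gives

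$$\mathsf E_0\langle\Phi,\phi(Da,\zeta_1)b'\rangle=\mathsf E_0\big[\phi(Da,\zeta_1)'\Phi b\big]=0 .$$

Summing over the fits yields $\mathsf E_0\langle\Phi,\tilde Z\rangle=0$. By (A.14),

$$\mathsf E_0\langle\Phi,Z-\tilde Z\rangle=v_N\alpha\operatorname{tr}\mathcal V\ge\frac{\alpha N_0}8,\qquad \mathsf E_0\|\Phi\|^2\le4r^2N_0\big(1+\alpha^2\|\mathcal A\|_{\rm op}^2\big).$$

The Cauchy–Schwarz inequality now gives

$$\mathsf E_0\|\tilde Z-Z\|^2\ge\frac{\alpha^2N_0}{256\,r^2\big(1+\alpha^2\|\mathcal A\|_{\rm op}^2\big)}.$$

Here $\alpha^2N_0\ge c_0^2/24$, and $\mathsf E\,\alpha^2\|\mathcal A\|_{\rm op}^2\le C$ by Lemma 3(d). Jensen's inequality and (A.11) prove (A.10).

*Step 5: choice of the parameters.* Lemma 3(b) gives $\mathcal R(\hat\beta)\le Cr^2u^{-2}$. With (A.10) and $r\le\log_2d$,

$$\mathcal R_k\ge c\,\frac{u^2}{\log^4d}\,\mathcal R(\hat\beta)\qquad\text{for }k\le\nu^2/6.\tag{A.15}$$

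Let $\vartheta$ be the largest integer such that $C_1u^{96}\le\kappa$, where $C_1\ge1$ is a large constant. For $\kappa\ge C$ we have $\vartheta\ge2$ and $u^2\ge c\kappa^{1/48}$.

For general knots, let $\nu$ be the largest power of two not exceeding $c_1d$, with $c_1$ small, and take $h=1/(p\nu q_1)$. The functions (A.3) need at most $d-q-1$ interior knots. Add further knots to reach dimension $d$. By Lemma 3(a), the condition numbers are at most $Cu^{48}\le\kappa$. Thus (A.15) gives (7).

For equidistant knots, take $h=\vartheta^{11}/(d-q)$, and let $\nu$ be the largest power of two with $p\nu q_1h\le1$. All knots of (A.3) are then multiples of $1/(d-q)$. Since $\vartheta\le u^2$,

$$\nu\ge cd\,u^{-22}\ge cd\,\kappa^{-1/4}.$$

This is at least two when $\kappa\le d^2$ and $d\ge C$. The condition numbers are at most $Cu^{92}\le\kappa$, and (A.15) applies to all $k\le cd^2/\sqrt\kappa$. $\square$

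### Proof of Theorem 4

(i) Let $\Delta=\hat\beta-\beta$. By Lemma 1, (2) and Lemma 2,

$$\mathsf E\|\Delta\|_\Gamma^2\le\pi^2\mathcal R^*\,\mathsf E\big[J(\Delta)+n\mathcal I(\Delta)\big]\le Cd^2\mathcal R^* .$$

(ii) Build the model of Lemma 3 for the given $\mathcal L$, with $d\le C\nu$, $n=10d$ and a small constant $\gamma$. By Lemma 3(b), some $\vartheta$ polynomial in $d\chi$ ensures that $d^a\mathcal R^*\le c_0^2/360$. The condition numbers are then polynomial in $\nu\chi$. The construction, including changes of basis, takes $O(\nu^3+\log\chi)$ operations.

Suppose first that the solution satisfies $\|Z\|\le c_0$. On data from the model with parameter $\beta_Z$, Lemma 3(c) and Markov's inequality give $\|\tilde Z-Z\|\le c_0/6$ with probability at least $9/10$.

Knowing only $D$, we can generate in $O(\nu^3)$ operations the predictors and the responses

$$\mathbf Y^0=\mathbf HG_1E_{\ell+1}\,D\,(0,I)F+\mathcal E(\zeta).$$

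By (A.7), these differ from genuine data only through the shift of $\zeta$ by $\mathcal AZ$. The Kullback–Leibler divergence between the two laws is at most $\frac12\mathsf E\|\mathcal AZ\|^2\le C\gamma^2$. For small $\gamma$, their total variation distance is therefore at most $1/10$. Run on $(\mathbf X,\mathbf Y^0)$, the algorithm yields $Z$ within $c_0/6$ with probability at least $4/5$.

Repeat this independently $O(\log j)$ times. Following Nemirovski and Yudin [23], select an output that lies within $c_0/3$ of more than half of the outputs. Except with probability $1/(3j)$, more than half of the runs succeed. In that case such an output exists and lies within $c_0/2$ of $Z$.

By rescaling, whenever a bound $\|Z\|\le b$ is known, we obtain $\tilde Z$ with $\|\tilde Z-Z\|\le b/2$. Apply the same procedure to the residual $D-\mathcal L\tilde Z$ with the bound $b/2$, and continue. We start from $b=\chi\|D\|\le\ell\chi\|Z\|$. With probability at least $2/3$ all $j$ rounds succeed, and the final error is at most $\epsilon\|Z\|$. Each round costs $O((T(C\nu)+\nu^3)\log^2j)$ operations. $\square$
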